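# Byzantine Resilient Distributed Clustering with Little or No Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $k$-medians and $k$-means on $m$ machines, of which $t$ are Byzantine. The ratio $t/m$ is at most a constant below $1/2$, and the fusion center has no access to the data. Earlier assignment schemes for adversarial Byzantines store every point more than $t$ times. We show that what can be achieved with $r$ copies, including $r=1$, is governed by**

$$z^*=\frac mr\,\ln\frac{m}{m-2t},$$

**which does not depend on the size of the dataset. Let the dataset be fixed before its copies are placed at random, and let each machine send $k$ weighted points once. If every optimal cluster has at least $(1+\eta)z^*$ points, for a fixed $\eta>0$, and $\log k=o(t)$, we obtain a constant factor approximation in polynomial time. For arbitrary datasets, we obtain a constant factor approximation on all but $(1+o(1))z^*$ points when $k,r=o(t)$, in time exponential in $k$. In polynomial time, $O((t+k)/r)$ discarded points suffice. For $k\ge2$, $r=o(t)$ and large datasets, both occurrences of $z^*$ are optimal, including the leading constant, among all schemes that place uncoded copies independently of the data.**

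## I. Introduction

A standard way to cluster a large dataset is to divide it among $m$ machines. Each machine reduces its share to $k$ weighted centers, and a fusion center (FC) clusters the union of these summaries [1]. A single Byzantine machine [2] can ruin the result by reporting a distant point of large weight.

Gandikota, Mazumdar and Rawat [3] used redundant data assignment to protect this procedure from stragglers. Bulusu, Gandikota, Mazumdar, Rawat and Varshney [4] extended the approach to $t$ Byzantines; see also the longer version [5]. The algorithms of [4] achieve constant approximation factors, but they have two costs. The FC must hold the whole dataset in order to check the summaries. Also, against adversarial Byzantines, every point must be stored on more than $t$ machines. When $t$ is proportional to $m$, an average machine therefore processes a constant fraction of the data.

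This much replication is needed if every single point must be protected. It is natural to expect a severe loss without it, since the Byzantines then hold the only copies of about $tn/m$ of the $n$ points. We show that, under a random assignment, the loss does not grow with $n$ at all, and we determine it asymptotically. This also gives a quantitative answer to a suggestion in the conclusion of [4], that Byzantines could be handled by outlier robust clustering at the FC.

Existing work on outliers does not give such a result. Distributed clustering with outliers [6]–[8] assumes honest machines, and treating all Byzantine data as outliers would discard order $tn/m$ points. Fault tolerant coresets [9] survive the corruption of entries, but they are first built by a trusted party from the whole dataset.

The closest results are statistical. Median-of-means methods for $k$-means [10], [11] also exploit random blocks, and the mass of the lightest cluster plays a central role in [10]. The bounds in [10] are additive, concern independent samples, and do not come with a polynomial time algorithm. Learning from untrusted batches [12]–[14] attains total variation error roughly $(t/m)/\sqrt{n/m}$. This corresponds to $t\sqrt{n/m}$ misplaced points, which still grows with $n$.

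### A. Our Results

Assume that $1\le t\le(1-\gamma)m/2$ for a constant $\gamma>0$. Each point is sent to $r$ random machines. The adversary sees the data and the assignment before it chooses the Byzantines. The quantity $z^*$ is $\Theta(t/r)$, and it is close to $2t/r$ when $t\ll m$. For a constant failure probability, our results are as follows.

- **Large clusters need no redundancy.** Suppose that all optimal clusters have at least $(1+\eta)z^*$ points and that $t\gg\eta^{-2}\log(2k)$. Then a polynomial time algorithm gives an $O(\eta^{-2})$-approximation on the entire dataset (Theorem III.3).
- **Arbitrary datasets lose about $z^*$ points.** If $k,r=o(t)$, we obtain an $O(1)$-approximation on all but $(1+o(1))z^*$ points, in time exponential in $k$ (Theorem III.4). In $\mathbb R^d$, if the machines send coresets and $kd\log n\ll t\ll m$, the factor can be brought close to $1$ (Theorem III.5).
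- **Polynomial time suffices for $O((t+k)/r)$ points.** For every dataset, a semidefinite filter gives an $O(1)$-approximation on all but that many points (Theorem III.6).
- **The threshold is sharp.** Let $k\ge2$, and let $t/r$ and $n$ be large. No data-independent assignment with $r$ copies per point protects clusters of size $(1-\eta)z^*$, whatever the approximation factor, communication or running time (Theorem V.1).

All algorithms use one round, return at most $k$ centers, and give the FC no data. Apart from Theorem III.5, they work in every metric space, and each machine sends $k$ weighted points.

### B. Outline and Notation

Section II gives the model and Section III the algorithms. Section IV analyzes the assignment, Section V gives the lower bounds, and Section VI concludes. All proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$. We take $\gamma\le1/2$ without loss of generality. Constants hidden in $O(\cdot)$ depend only on $\gamma$. We put $Z=rz^*$ and $b=8\gamma^{-10}$, and note that

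$$e^{-Z/m}=1-2t/m\ge\gamma,\qquad 2t\le Z\le 2t/\gamma .$$

## II. System Model

The dataset $P$ consists of $n$ points, not necessarily distinct, in a metric space. Let $D(x,y)$ denote the squared distance, so that

$$D(x,y)\le2D(x,u)+2D(u,y).\tag{1}$$

For a set of centers $C$, let $\mathrm{cost}(P,C)=\sum_{p\in P}D(p,C)$, and define the cost of a weighted set in the same way. This is the $k$-means cost. The square root of a metric is again a metric, so $k$-medians is a special case.

We write $\mathrm{cost}_z(P,C)$ for the cost after the $\lceil z\rceil$ points farthest from $C$ are discarded. Fix an optimal solution $C^*=\{c_1,\dots,c_k\}$ for all of $P$, with cost OPT and nonempty clusters $K_1,\dots,K_k$. For $p\in K_j$, let $c(p)=c_j$.

In the *random assignment with redundancy $r$*, each point has $r$ copies, and each copy goes to an independent uniformly random machine. Machine $W_i$ receives the multiset $P_i$, of expected size $rn/m$. Let $X_{ij}$ be the number of copies of points of $K_j$ on $W_i$, and let $N_j=r|K_j|$.

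We fix a deterministic polynomial time algorithm for weighted metric $k$-means with a constant approximation factor $\alpha$, such as local search [15]. It selects centers among its input points, and $\alpha$ is measured against the best centers in the whole space.

An honest machine runs this algorithm on $P_i$ to obtain centers $Y_i$. It maps each copy $p$ to a nearest center $y(p)\in Y_i$, and sends the summary $Q_i=(Y_i,g)$, where $g(y)$ counts the copies mapped to $y$. A Byzantine sends any $k$ points with nonnegative weights. An empty or malformed message is read as one arbitrary point of weight zero. Let $Y$ be the disjoint union of the reported sets.

**Problem Statement:** The dataset is fixed first, and then the assignment is drawn. An adversary who knows both controls at most $t$ machines, where $1\le t\le(1-\gamma)m/2$. From the summaries alone, the FC must find at most $k$ centers $\hat C$ with $\mathrm{cost}_z(P,\hat C)=O(\mathrm{OPT})$, for $z$ as small as possible.

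In our upper bounds, probabilities refer only to the assignment. On the good event, the guarantee holds for every choice and behavior of the Byzantines. Throughout, $\delta\in(0,1/2)$.

## III. Byzantine-resilient Clustering

### A. Byzantine-resilient Data Assignment

The resilience property of [4] requires every point to survive the removal of machines. We require this only of certain sets of points. For $S\subseteq P$, define

$$\mathrm{surv}(S)=\min_{\mathcal R\subseteq[m],\ |\mathcal R|=m-2t}\ \sum_{i\in\mathcal R}|P_i\cap S|,$$

where copies are counted with multiplicity. We remove $2t$ machines because $t$ may be Byzantine and the FC may wrongly reject $t$ others.

**Property III.1** (Spreading). A set $S\subseteq P$ is *$(a,z)$-spread* if $r(|S|-z)\le a\cdot\mathrm{surv}(S)$.

Our first lemma is the usual comparison between local summaries and data, as in [1], [4]. For an honest machine, let $\Delta_i=\sum_{p\in P_i}D(y(p),c(p))$. Put $\Delta=2(\alpha+1)r\,\mathrm{OPT}$.

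**Lemma III.1.** *The $\Delta_i$ of the honest machines sum to at most $\Delta$. For every honest $i$ we have $\mathrm{cost}(Q_i,C^*)\le\Delta_i$, and for every $C$,*

$$\sum_jX_{ij}D(c_j,C)\le2\,\mathrm{cost}(Q_i,C)+2\Delta_i,\tag{2}$$

$$\mathrm{cost}(Q_i,C)\le2\sum_jX_{ij}D(c_j,C)+2\Delta_i.\tag{3}$$

The second lemma transfers a bound from any $m-2t$ machines to nearly all of the dataset.

**Lemma III.2.** *Let $f:P\to\mathbb R_{\ge0}$ be such that every set $\{p:f(p)>u\}$ is $(a,z)$-spread. Let $\mathcal R$ be any set of $m-2t$ machines. After its $\lceil z\rceil$ largest values are removed, the sum of $f$ over $P$ is at most $\frac ar\sum_{i\in\mathcal R}\sum_{p\in P_i}f(p)$.*

### B. Datasets with Large Clusters

In [4], the FC checks each summary against the data. Algorithm 1 instead checks the summaries against one another. Every accepted unit of weight must be matched to nearby weight on other machines, and the match must survive the removal of any $t$ machines. Accepted weight is therefore backed by honest weight, whoever reported it.

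**Algorithm 1** Clustering with mutually checked summaries

1. **Input:** the summaries $Q_1,\dots,Q_m$ and $a=4b/\eta$.
2. Over $w\in[0,1]^m$ and $F:Y\times Y\to\mathbb R_{\ge0}$, minimize $\sum_{y,y'}F(y,y')D(y,y')$ subject to:
   - (i) $\sum_iw_i\ge m-t$;
   - (ii) $\sum_yF(y,y')\le a\,g(y')$ for every $y'\in Y$;
   - (iii) $\sum_{i'\in\mathcal R}\sum_{y'\in Y_{i'}}F(y,y')\ge w_i\,g(y)$ for every $i$, every $y\in Y_i$, and every set $\mathcal R$ of $m-t$ machines.
3. **Return** an $\alpha$-approximate solution $\hat C$ for the weighted set $\sum_iw_iQ_i$.

The constraints (iii) can be separated by sorting. Hence the linear program is solvable in polynomial time [16].

**Theorem III.3.** *Let $\eta\in(0,1]$ and $t\ge16b^2\eta^{-2}\ln(k/\delta)$. Suppose that $|K_j|\ge(1+\eta)z^*$ for all $j$. With probability at least $1-\delta$, Algorithm 1 returns $\hat C$ with*

$$\mathrm{cost}(P,\hat C)\le O(\eta^{-2})\,\mathrm{OPT}.$$

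For $r=1$, clusters of size $O(t)$ suffice. At the other extreme, for $r\ge(1+\eta)m\ln\frac m{m-2t}$, the assumption on cluster sizes always holds.

### C. Arbitrary Datasets

A dataset may have many clusters below the threshold. Giving up on each of them would lose up to $kz^*$ points. The next algorithm loses about $z^*$ in total, because a large union of small clusters is also spread. As in [4], it drops the $t$ most expensive machines. Here, however, their costs are measured against a common candidate solution.

**Algorithm 2** Trimmed clustering

1. For a set $C$, let $T(C)$ be the sum of the $m-t$ smallest values of $\mathrm{cost}(Q_i,C)$.
2. **Return** a set $\hat C\subseteq Y$ of at most $k$ points that minimizes $T$.

Exhaustive search takes $(mk)^{k+O(1)}$ operations.

**Theorem III.4.** *Let $\eta\in(0,1]$ and $\theta=\eta^2r/(8b^2)$. For every dataset, with probability at least $1-\delta$, Algorithm 2 returns $\hat C$ with $\mathrm{cost}_z(P,\hat C)\le O(1)\,\mathrm{OPT}$, where*

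$$z=(1+\eta)z^*+\frac{3b^2}{\eta r}\Big(ke^{-\theta}+\ln\frac1\delta\Big).\tag{4}$$

*The approximation factor does not depend on $\eta$.*

For fixed $\delta$ and $k,r=o(t)$, letting $\eta$ tend to zero slowly gives $\lceil z\rceil=(1+o(1))z^*$.

With larger summaries and a small Byzantine fraction, the factor approaches one. An *$\varepsilon$-coreset* of $P_i$ is a weighted set whose cost is within a factor $1\pm\varepsilon$ of $\mathrm{cost}(P_i,C)$ for every set $C$ of at most $k$ centers. In $\mathbb R^d$, coresets of size polynomial in $k$, $d$ and $1/\varepsilon$ exist [17].

**Theorem III.5.** *Consider $k$-means or $k$-medians in $\mathbb R^d$. Let $0<\varepsilon\le1/10$ and $t\le\varepsilon^2m/3$. Suppose that honest machines send $\varepsilon$-coresets, and that the FC minimizes $T$ over all sets of at most $k$ points of $\mathbb R^d$. With probability at least $1-\delta$, we have $\mathrm{cost}_z(P,\hat C)\le(1+8\varepsilon)\mathrm{OPT}$, where*

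$$z=\frac1{(1-3\varepsilon)r}\Big(2t+\frac{k(d+1)\ln(n+1)+\ln(1/\delta)}{2\varepsilon}\Big).\tag{5}$$

Thus, with no redundancy and $kd\log n\ll t\ll m$, each Byzantine costs about two points, although it holds about $n/m$.

### D. Arbitrary Datasets in Polynomial Time

To avoid exhaustive search, we look for a map into Euclidean space under which the summaries differ more than random sampling can explain. We then reduce the weights of the machines responsible.

The reweighting follows the filtering method of robust statistics [18], which has been combined with semidefinite relaxations for discrete batches [14]. We also use the known devices of grouping machines [19] and truncating distances [8]. The additional difficulty here is that the clusters are unknown, and each honest machine rounds its data to different centers. The test maps below are designed to tolerate this rounding.

*Groups.* Form $M=\lfloor m/\ell\rfloor$ fixed groups of $\ell=\max\{1,\lfloor m/4t\rfloor\}$ machines each, and ignore the remaining machines. Then $2t\le(1-\gamma)M$ and $M\le8t$. A copy lands in a given group with probability $\rho=\ell/m\ge1/(2M)$. A group is honest if all its members are, so at least $M-t$ groups are honest.

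In this subsection and its proofs, $i$ indexes groups. Accordingly, $Q_i$, $Y_i$, $X_{ij}$ and $\Delta_i$ are unions or sums over a group. Put

$$B=4\big(M+k+\ln(1/\delta)\big).$$

**Property III.2** (Mixing). For all $u\in[-1,1]^M$ and $v\in\mathbb R^k$,

$$\Big|\sum_{i,j}u_i(X_{ij}-\rho N_j)v_j\Big|\le\Big(B\sum_jN_jv_j^2\Big)^{1/2}.$$

The explicit adversarial construction of [4] uses expander mixing between machines and points. Property III.2 asks for mixing between machines and optimal clusters, which is possible even when each point has one copy.

*Test maps.* For a scale $\lambda>0$, let $D_\lambda=\min\{D/\lambda,1\}$. This is again the square of a metric. A *test map* is a pair $\phi:Y\to\mathbb R^{|Y|}$, $h:Y\to[0,1]$ such that, for all $y,y'\in Y$,

$$\begin{aligned}\|\phi(y)\|^2&\le h(y),\\ h(y)&\le2h(y')+2D_\lambda(y,y'),\\ \|\phi(y)-\phi(y')\|^2&\le2D_\lambda(y,y')\big(h(y)+h(y')\big).\end{aligned}\tag{6}$$

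Let $\phi_i=\sum_{y\in Y_i}g(y)\phi(y)$ and $h_i=\sum_{y\in Y_i}g(y)h(y)$. For weights $w\in[0,1]^M$, define the score $\tau_i$, the dispersion $\Lambda$ and the mass $E$ by

$$\tau_i=\frac1M\sum_{i'}w_{i'}\|\phi_i-\phi_{i'}\|,\qquad\Lambda=\sum_iw_i\tau_i,\qquad E=\sum_iw_ih_i.$$

Let $T_\lambda(C)$ be the sum of the $M-t$ smallest group costs under $D_\lambda$. Let $\lambda_0$ be the smallest positive value of $D$ on $Y\times Y$, or $1$ if there is none. Set $L=4000\gamma^{-5}$ and $L'=115\alpha L\gamma^{-2}$.

**Algorithm 3** Filtered clustering

For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$:

1. Set $w_i=1$ for all $i$.
2. Find a test map that maximizes $\Lambda-\gamma E/2$ up to an additive error $B$.
3. If its value is at least $LB$, replace every $w_i$ by $w_i(1-\tau_i/\tau_{\max})$, where $\tau_{\max}=\max\{\tau_i:w_i>0\}$, and go to Step 2.
4. Compute an $\alpha$-approximate solution $\hat C\subseteq Y$ for $\sum_iw_iQ_i$ under $D_\lambda$.
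5. If $T_\lambda(\hat C)\le L'B$, **return** $\hat C$.

**Theorem III.6.** *Algorithm 3 runs in polynomial time. For every dataset, with probability at least $1-\delta$, it returns $\hat C$ with*

$$\mathrm{cost}_z(P,\hat C)\le O(1)\,\mathrm{OPT},\qquad z=O\Big(\frac{t+k+\ln(1/\delta)}r\Big).$$

Here the running time counts arithmetic operations, including square roots, and is polynomial in the bit length of the reported weights and distances.

## IV. Construction of Data Assignment Matrix

We now show that the random assignment has both properties. The $rs$ copies of $s$ points occupy about $m(1-e^{-rs/m})$ machines. This exceeds $2t$ exactly when $s>z^*$, which explains the threshold.

### A. Spreading

**Lemma IV.1.** *Fix $S\subseteq P$ and $x>0$. Each of the following holds with probability at least $1-e^{-x}$.*

*(a) $r|S|\le Z+b\,\big(\mathrm{surv}(S)+\sqrt{tx}+x\big)$.*

*(b) $(1-3\varepsilon)r|S|\le\mathrm{surv}(S)+2t+x/(2\varepsilon)$, provided that $0<\varepsilon\le1/10$ and $t\le\varepsilon^2m/3$.*

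**Theorem IV.2.** *Each of the following holds with probability at least $1-\delta$.*

*(a) Under the hypotheses of Theorem III.3, every $K_j$ is $(4b/\eta,0)$-spread.*

*(b) Every union of optimal clusters is $(2b,z)$-spread, with $z$ as in (4).*

*(c) Under the hypotheses of Theorem III.5, every set $\{p\in P:D(p,C)>u\}$ with $|C|\le k$ is $(1/(1-3\varepsilon),z)$-spread, with $z$ as in (5).*

### B. Mixing

**Theorem IV.3.** *The random assignment satisfies Property III.2 with probability at least $1-\delta$.*

## V. Lower Bounds

An *oblivious scheme of redundancy $r$* has two parts. The first is an assignment, possibly random, that is independent of the locations of the points and puts each point on at most $r$ machines. The second is any protocol that ends with the FC returning at most $k$ centers. All parties may know the assignment and share randomness. Initially, a machine knows the locations of its own points only, and the FC knows none. Rounds, communication and computation are unrestricted.

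**Theorem V.1.** *Let $k\ge2$, $\eta\in(0,1/2]$ and $t/r\ge3/(\gamma\eta)^2$. Let $s=\lfloor(1-\eta)z^*\rfloor$ and $n\ge10s^2+2ks$. For every oblivious scheme of redundancy $r$, there are a dataset of $n$ points on the real line and an adversary such that:*

- *$\mathrm{OPT}=0$, and all $k$ optimal clusters have at least $s$ points;*
- *with probability at least $0.45$, $\mathrm{cost}_{s-1}(P,\hat C)>0$.*

This rules out every finite approximation factor. Hence neither the cluster size in Theorem III.3 nor the leading term in Theorem III.4 can be lowered by a constant factor. Some dependence on $k$ is also necessary, and so is randomness.

**Theorem V.2.** *Let $n\ge k\ge2$ and $r\le t$. For every oblivious scheme of redundancy $r$, there are a dataset on the real line with $\mathrm{OPT}=0$ and an adversary such that, with probability at least $0.9$, at least $(k-1)(t/em)^r$ points have positive distance from $\hat C$. If the assignment is deterministic, this holds with $n$ in place of $k-1$.*

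For $t=\Theta(m)$ and large $t/r$ and $n$, the optimal number of discarded points is therefore $\Theta(t/r)+ke^{-\Theta(r)}$. The polynomial time bound of Theorem III.6 has the optimal order whenever $k=O(t)$ and Theorem V.1 applies. It also has the optimal order for all $k\ge2$ when $r$ is constant, $t=\Theta(m)$, and $t$ and $n$ are large.

## VI. Conclusion

With an honest majority and $r$ randomly placed copies per point, Byzantines can hide about $\frac mr\ln\frac m{m-2t}$ points from a clustering algorithm. For $k,r=o(t)$ they can hide essentially no more, and no oblivious scheme does better. Redundancy thus determines how small a cluster can be protected. Datasets whose clusters are large enough need none.

We have not optimized the approximation factors, which are large outside Theorem III.5. Unlike [4], where the FC holds the data, we need $t<m/2$. It remains open whether the leading constant of Theorem III.4 can be attained for arbitrary datasets in time polynomial in $k$.

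## References

[1] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan, "Clustering data streams," in *FOCS*, 2000.

[2] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Trans. Program. Lang. Syst.*, vol. 4, no. 3, 1982.

[3] V. Gandikota, A. Mazumdar, and A. S. Rawat, "Reliable distributed clustering with redundant data assignment," in *ISIT*, 2020.

[4] S. Bulusu, V. Gandikota, A. Mazumdar, A. S. Rawat, and P. K. Varshney, "Byzantine resilient distributed clustering with redundant data assignment," in *ISIT*, 2021.

[5] S. Bulusu, V. Gandikota, A. Mazumdar, A. S. Rawat, and P. K. Varshney, "Robust distributed clustering with redundant data assignment," mazumdar.ucsd.edu/Byzantine_Clustering_v2.pdf.

[6] S. Guha, Y. Li, and Q. Zhang, "Distributed partial clustering," in *SPAA*, 2017.

[7] J. Chen, E. Sadeqi Azer, and Q. Zhang, "A practical algorithm for distributed clustering and outlier detection," arXiv:1805.09495.

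[8] X. Guo and S. Li, "Distributed $k$-clustering for data with heavy noise," arXiv:1810.07852.

[9] M. Prabhu, C. Schwiegelshohn, and S. Shyam, "Fault tolerant coresets," arXiv:2611.17574.

[10] Y. Klochkov, A. Kroshnin, and N. Zhivotovskiy, "Robust $k$-means clustering for distributions with two moments," arXiv:2002.02339.

[11] C. Brunet-Saumard, E. Genetay, and A. Saumard, "K-bMOM: a robust Lloyd-type clustering algorithm based on bootstrap median-of-means," arXiv:2002.03899.

[12] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," in *ITCS*, 2018.

[13] A. Jain and A. Orlitsky, "A general method for robust learning from batches," arXiv:2002.11099.

[14] S. Chen, J. Li, and A. Moitra, "Learning structured distributions from untrusted batches: Faster and simpler," in *NeurIPS*, 2020.

[15] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location," arXiv:0809.2554.

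[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] D. Feldman and M. Langberg, "A unified framework for approximating and clustering data," in *STOC*, 2011.

[18] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *FOCS*, 2016.

[19] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, no. 2, 2017.

[20] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, vol. 13, no. 2, 1998.

## VII. Appendix

### A. Missing Proofs from Sections III-A to III-C

*Proof of Lemma III.1.* By (1) and the guarantee of the local algorithm,

$$\Delta_i\le2\,\mathrm{cost}(P_i,Y_i)+2\,\mathrm{cost}(P_i,C^*)\le2(\alpha+1)\,\mathrm{cost}(P_i,C^*).$$

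The values $\mathrm{cost}(P_i,C^*)$ sum to $r\,\mathrm{OPT}$, which proves the first claim. The second follows from $D(y(p),C^*)\le D(y(p),c(p))$. For (2), sum the inequality

$$D(c(p),C)\le2D(y(p),C)+2D(y(p),c(p))$$

over $p\in P_i$. Exchanging $c(p)$ and $y(p)$ gives (3). □

*Proof of Lemma III.2.* Let $S_u=\{p:f(p)>u\}$. Exactly $(|S_u|-\lceil z\rceil)_+$ of the remaining points have $f>u$. Their total is therefore

$$\int_0^\infty(|S_u|-\lceil z\rceil)_+\,du\le\frac ar\int_0^\infty\sum_{i\in\mathcal R}|P_i\cap S_u|\,du=\frac ar\sum_{i\in\mathcal R}\sum_{p\in P_i}f(p).\qquad□$$

*Proof of Theorem III.3.* By Theorem IV.2(a), we may assume that $\mathrm{surv}(K_j)\ge N_j/a$ for all $j$. Let $\mathcal H$ be a set of exactly $m-t$ honest machines.

We first exhibit a cheap feasible solution. Let $w$ be the indicator of $\mathcal H$. For every ordered pair $(p,p')$ of copies held by $\mathcal H$ that come from the same cluster $K_j$, including $p=p'$, add $a/N_j$ to $F(y(p),y(p'))$.

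Constraint (i) is clear. Each copy $p'$ receives at most $a$, which gives (ii). Any $m-t$ machines include at least $m-2t$ machines of $\mathcal H$, and these hold at least $N_j/a$ copies from $K_j$. Each copy $p$ thus sends them at least one unit, which gives (iii). By (1),

$$D(y(p),y(p'))\le2D(y(p),c_j)+2D(y(p'),c_j),$$

so the objective value is at most $4a\Delta$.

Now let $(w,F)$ be optimal, and let $Q=\sum_iw_iQ_i$. Apply (iii) with $\mathcal R=\mathcal H$, then (1), (ii) and Lemma III.1:

$$\begin{aligned}\mathrm{cost}(Q,C^*)&\le\sum_{y\in Y}\sum_{i'\in\mathcal H}\sum_{y'\in Y_{i'}}F(y,y')\big(2D(y,y')+2D(y',C^*)\big)\\&\le8a\Delta+2a\Delta.\end{aligned}$$

Hence $\mathrm{cost}(Q,\hat C)\le10\alpha a\Delta$.

By (i), the weights on $\mathcal H$ sum to at least $m-2t$, and each is at most one. So $\sum_{i\in\mathcal H}w_iX_{ij}$ is at least the sum of the $m-2t$ smallest $X_{ij}$. That sum is $\mathrm{surv}(K_j)\ge N_j/a$. With (2), we get

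$$\sum_jN_jD(c_j,\hat C)\le a\sum_{i\in\mathcal H}w_i\sum_jX_{ij}D(c_j,\hat C)\le a(20\alpha a\Delta+2\Delta).$$

Finally, (1) gives

$$\mathrm{cost}(P,\hat C)\le2\,\mathrm{OPT}+\frac2r\sum_jN_jD(c_j,\hat C)=O(a^2)\,\mathrm{OPT}.\qquad□$$

*Proof of Theorem III.4.* Assume the event of Theorem IV.2(b). Let $c_j'$ be a point of $Y$ nearest to $c_j$. By (1),

$$D(y,c_j')\le4D(y,c_j)\quad\text{for all }y\in Y.\tag{7}$$

Evaluating $\{c_1',\dots,c_k'\}$ on $m-t$ honest machines shows that $T(\hat C)\le4\Delta$. The $m-t$ machines counted in $T(\hat C)$ include a set $\mathcal R$ of $m-2t$ honest ones.

Put $f(p)=D(c(p),\hat C)$. By (2), $\sum_{i\in\mathcal R}\sum_{p\in P_i}f(p)\le10\Delta$. Every set $\{f>u\}$ is a union of optimal clusters, so Lemma III.2 applies with $a=2b$. Since $D(p,\hat C)\le2D(p,c(p))+2f(p)$,

$$\mathrm{cost}_z(P,\hat C)\le2\,\mathrm{OPT}+40b\Delta/r=O(\mathrm{OPT}).\qquad□$$

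*Proof of Theorem III.5.* Assume the event of Theorem IV.2(c). The coreset property gives $T(\hat C)\le T(C^*)\le(1+\varepsilon)r\,\mathrm{OPT}$. As above, some set $\mathcal R$ of $m-2t$ honest machines then satisfies

$$\sum_{i\in\mathcal R}\mathrm{cost}(P_i,\hat C)\le\frac{1+\varepsilon}{1-\varepsilon}\,r\,\mathrm{OPT}.$$

Apply Lemma III.2 to $f(p)=D(p,\hat C)$. The resulting factor is $\frac{1+\varepsilon}{(1-\varepsilon)(1-3\varepsilon)}$, which is at most $1+8\varepsilon$ for $\varepsilon\le1/10$. □

### B. Missing Proofs from Section III-D

Assume Property III.2, and fix a set $\mathcal H$ of exactly $M-t$ honest groups. Write $w(\mathcal H)=\sum_{i\in\mathcal H}w_i$. Call a scale $\lambda>0$ *adequate* if $\lambda\ge\Delta/B$.

The inequalities of Lemma III.1 also hold for groups under $D_\lambda$, with $\Delta_i/\lambda$ in place of $\Delta_i$. This is because $D_\lambda$ satisfies (1) and $D_\lambda\le D/\lambda$. At an adequate scale, these error terms sum to at most $B$.

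**Lemma VII.1.** *Let $u\in[0,1]^M$ satisfy $\sum_iu_i\ge\gamma M/2$, and let $v\in[0,1]^k$. Then*

$$\sum_jN_jv_j\le\frac8\gamma\sum_{i,j}u_iX_{ij}v_j+\frac{16B}{\gamma^2}.$$

*Proof.* Let $V=\sum_jN_jv_j$. Since $\rho\ge1/(2M)$ and $v_j^2\le v_j$, mixing gives

$$\sum_{i,j}u_iX_{ij}v_j\ge\frac{\gamma V}4-\sqrt{BV}\ge\frac{\gamma V}8-\frac{2B}\gamma.\qquad□$$

The next lemma shows that no test map disperses the honest groups very much.

**Lemma VII.2.** *Let $\lambda$ be adequate and $w(\mathcal H)\ge\gamma M/2$. Every test map satisfies*

$$\Lambda_{\mathcal H}:=\frac1M\sum_{i,i'\in\mathcal H}w_iw_{i'}\|\phi_i-\phi_{i'}\|\le\frac{40}\gamma\sqrt{B(E+B)}.$$

*Proof.* Choose $c_j'\in Y$ as in (7). For a copy $p$ from $K_j$ held by $\mathcal H$, put $e_p=D_\lambda(y(p),c_j')$. Then $\sum_pe_p\le4B$. Define

$$\psi_i=\sum_jX_{ij}\phi(c_j'),\qquad\bar\psi=\rho\sum_jN_j\phi(c_j').$$

By the triangle inequality,

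$$\Lambda_{\mathcal H}\le2\sum_{i\in\mathcal H}w_i\|\phi_i-\psi_i\|+2\sum_{i\in[M]}\|\psi_i-\bar\psi\|.\tag{8}$$

The first sum measures local rounding and the second measures sampling noise.

The second constraint of (6) gives

$$E':=\sum_{i\in\mathcal H}w_i\sum_jX_{ij}h(c_j')\le2E+8B.$$

By the third constraint, a copy $p$ from $K_j$ contributes at most $\big(2e_p(h(y(p))+h(c_j'))\big)^{1/2}$ to $\|\phi_i-\psi_i\|$. Cauchy–Schwarz therefore yields

$$\sum_{i\in\mathcal H}w_i\|\phi_i-\psi_i\|\le\sqrt{8B(E+E')}\le8\sqrt{B(E+B)}.\tag{9}$$

For the second sum, let $V=\sum_jN_jh(c_j')$. Lemma VII.1, with $u$ equal to $w$ on $\mathcal H$ and zero elsewhere, gives

$$V\le8E'/\gamma+16B/\gamma^2\le80(E+B)/\gamma^2.$$

Let $\xi$ be a standard Gaussian vector. For each value of $\xi$, apply mixing with $v_j=\langle\xi,\phi(c_j')\rangle$ and with $u_i$ the sign of $\langle\xi,\psi_i-\bar\psi\rangle$. This gives

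$$\sum_i|\langle\xi,\psi_i-\bar\psi\rangle|\le\Big(B\sum_jN_j\langle\xi,\phi(c_j')\rangle^2\Big)^{1/2}.$$

Take expectations, using $\mathbb E|\langle\xi,x\rangle|=\sqrt{2/\pi}\,\|x\|$, Jensen's inequality and $\|\phi\|^2\le h$. We obtain

$$\sum_i\|\psi_i-\bar\psi\|\le\sqrt{\pi BV/2}\le\frac{12}\gamma\sqrt{B(E+B)}.\tag{10}$$

Substituting (9) and (10) into (8) proves the lemma. □

**Lemma VII.3.** *At an adequate scale, $w(\mathcal H)\ge\gamma M/2$ holds throughout Steps 2 and 3.*

*Proof.* The bound holds initially. Suppose that it holds before an update. An update requires $\Lambda\ge\gamma E/2+LB$. By Lemma VII.2 and the arithmetic-geometric mean inequality,

$$\Lambda_{\mathcal H}\le\frac{\gamma^2}4(E+B)+\frac{1600B}{\gamma^4}\le\frac\gamma2\Big(\frac{\gamma E}2+LB\Big)\le\frac\gamma2\Lambda.$$

The update removes total weight $\Lambda/\tau_{\max}$. In the difference

$$\sum_{i\in\mathcal H}w_i\tau_i-\sum_{i\notin\mathcal H}w_i\tau_i,$$

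pairs with exactly one index in $\mathcal H$ cancel, so the difference is at most $\Lambda_{\mathcal H}$. Hence the weight removed inside $\mathcal H$ exceeds the weight removed outside $\mathcal H$ by at most a fraction $\gamma/2$ of the total removed.

Sum this over all updates up to and including the present one. At most $t$ weight is removed outside $\mathcal H$, and at most $M$ overall. So $\mathcal H$ has lost at most $t+\gamma M/2$, and

$$w(\mathcal H)\ge M-2t-\gamma M/2\ge\gamma M/2.\qquad□$$

**Lemma VII.4.** *At an adequate scale, the test in Step 5 succeeds.*

*Proof.* When the updates end, every test map has $\Lambda-\gamma E/2\le(L+1)B$. Let $f(y)=D_\lambda(y,C^*)$. Take $h=f$, and let $\phi$ be $f$ times a fixed unit vector. The first two constraints of (6) are immediate. The third follows from

$$\begin{aligned}(f(y)-f(y'))^2&=\big(\sqrt{f(y)}-\sqrt{f(y')}\big)^2\big(\sqrt{f(y)}+\sqrt{f(y')}\big)^2\\&\le2D_\lambda(y,y')\big(f(y)+f(y')\big).\end{aligned}$$

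For this test map, $E$ is the cost of $C^*$ on $\sum_iw_iQ_i$ under $D_\lambda$. The part $E_{\mathcal H}$ due to $\mathcal H$ is at most $B$. By Lemma VII.3 and $t\le M/2$,

$$\Lambda\ge\frac2M\sum_{i\notin\mathcal H}\sum_{i'\in\mathcal H}w_iw_{i'}(h_i-h_{i'})\ge\gamma(E-E_{\mathcal H})-E_{\mathcal H}\ge\gamma E-2B.$$

Thus $E\le2(L+3)B/\gamma\le3LB/\gamma$. The solution found in Step 4 has cost at most $\alpha E$, so (2) gives

$$\sum_{i\in\mathcal H}w_i\sum_jX_{ij}D_\lambda(c_j,\hat C)\le2\alpha E+2B\le7\alpha LB/\gamma.$$

By Lemma VII.1, $\sum_jN_jD_\lambda(c_j,\hat C)\le57\alpha LB/\gamma^2$. Summing (3) over $\mathcal H$ now gives

$$T_\lambda(\hat C)\le114\alpha LB/\gamma^2+2B\le L'B.\qquad□$$

*Proof of Theorem III.6.* We first bound the running time. The constraints (6) are linear in $h$ and the Gram matrix of $\phi$. Each $\|\phi_i-\phi_{i'}\|$ is the square root of a linear function of that matrix, so the objective in Step 2 is concave.

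The feasible set is bounded. After coincident points are identified, it has a strictly feasible point, namely $h=1/2$ together with the identity matrix multiplied by a quarter of the smallest positive $D_\lambda$ (or by $1/4$ if there is none). Step 2 can therefore be carried out by the ellipsoid method [16].

Each update sets a positive weight to zero, so there are at most $M$ updates per scale. Step 5 succeeds once $\lambda$ exceeds the total reported weight times the largest value of $D$ on $Y\times Y$. Hence the number of scales is polynomial.

For correctness, assume Property III.2, as Theorem IV.3 allows. Suppose that $\hat C$ is returned at scale $\lambda$, which need not be adequate. We claim that $T_\mu(\hat C)\le L'B$ for every positive $\mu\ge2\Delta/B$.

If $\lambda\le\mu$, this follows from $D_\mu\le D_\lambda$. If $\lambda>\mu$, then $\lambda/2$ is adequate. By Lemma VII.4 it cannot have been tried, so $\lambda=\lambda_0$. In that case $D_\mu=D_\lambda$ on $Y\times Y$, and the claim follows because $\hat C\subseteq Y$.

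Consequently, some $M-2t\ge\gamma M$ honest groups have total cost at most $L'B$ under $D_\mu$. Since $\mu$ is adequate, (2) and Lemma VII.1 give

$$\sum_jN_jD_\mu(c_j,\hat C)=O(B).$$

Also, $r\sum_{p\in P}D_\mu(p,c(p))\le r\,\mathrm{OPT}/\mu\le B$. By (1), there is a constant $L''$, independent of $\mu$, such that

$$\sum_{p\in P}\min\{D(p,\hat C)/\mu,\,1\}\le L''B/r=:z.$$

At most $z$ points have $D(p,\hat C)\ge\mu$, and the others have total cost at most $\mu z$. Take $\mu=2\Delta/B$, or let $\mu\to0$ if $\Delta=0$. Then

$$\mathrm{cost}_z(P,\hat C)\le2L''\Delta/r=O(\mathrm{OPT}).$$

Since $M\le8t$, $z$ has the stated size. □

### C. Missing Proofs from Section IV

*Proof of Lemma IV.1.* Let $N=r|S|$, and let $u_0$ be a positive integer. Divide the $N$ copies, in a fixed way, into $q=\max\{1,\lfloor N/u_0\rfloor\}$ blocks with sizes $u_1,\dots,u_q\in[\min\{N,u_0\},2u_0)$.

If a block occupies $o$ machines, at least $o-2t$ of its copies survive the removal of any $2t$ machines. A block of size $u$ occupies at least $m(1-e^{-u/m})$ machines in expectation.

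The occupancy indicators within a block are negatively associated, and different blocks are independent. The Chernoff bound therefore applies to the sum of all the indicators [20]. The mean of this sum is at most $N$. So, with probability at least $1-e^{-x}$,

$$\mathrm{surv}(S)\ge\sum_{l=1}^q\big(m(1-e^{-u_l/m})-2t\big)-\sqrt{2Nx}.\tag{11}$$

(a) We may assume that $N>Z$. Take $u_0=\lceil2Z\rceil$. Since $Z\ge2$, each block has size $u\in(Z,5Z]$. It contributes

$$m(e^{-Z/m}-e^{-u/m})\ge(u-Z)e^{-u/m}\ge\gamma^5(u-Z)$$

to the sum in (11). Put $v=N-Z$. If $q=1$ then $N-qZ=v$, and otherwise $qZ\le N/2$. In both cases $N-qZ\ge v/2$. Hence

$$\frac{\gamma^5v}2\le\mathrm{surv}(S)+\sqrt{2Zx}+\sqrt{2vx}.$$

Now use $\sqrt{2vx}\le\gamma^5v/4+2x/\gamma^5$ and $Z\le2t/\gamma$. This gives

$$v\le4\gamma^{-5}\big(\mathrm{surv}(S)+2\sqrt{tx/\gamma}+2\gamma^{-5}x\big),$$

which implies (a).

(b) Take $u_0=\lceil2t/\varepsilon\rceil\le3t/\varepsilon\le\varepsilon m$. Each block size $u$ satisfies

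$$m(1-e^{-u/m})\ge u-\frac{u^2}{2m}\ge(1-\varepsilon)u.$$

Also, $2tq\le2t+\varepsilon N$ and $\sqrt{2Nx}\le\varepsilon N+x/(2\varepsilon)$. Substituting these into (11) gives (b). □

*Proof of Theorem IV.2.* (a) Apply Lemma IV.1(a) to each $K_j$ with $x=\ln(k/\delta)$. The assumption on $t$ gives

$$b(\sqrt{tx}+x)\le\eta t/2\le\eta N_j/4.$$

The assumption on $|K_j|$ gives $N_j-Z\ge\eta N_j/2$. Thus $b\cdot\mathrm{surv}(K_j)\ge\eta N_j/4$.

(b) Let $x_0=ke^{-\theta}+\ln(1/\delta)$. Apply Lemma IV.1(a) to each union $S$ with $x=\theta|S|+x_0$. The clusters are nonempty, so the total failure probability is at most

$$e^{-x_0}\prod_j\big(1+e^{-\theta|K_j|}\big)\le e^{-x_0}(1+e^{-\theta})^k\le\delta.$$

We have

$$b(\sqrt{tx}+x)\le\eta t+\frac{2b^2x}\eta\le\frac{\eta Z}2+\frac{\eta r|S|}4+\frac{2b^2x_0}\eta.$$

Therefore

$$(1-\eta/4)\,r|S|\le(1+\eta/2)Z+b\cdot\mathrm{surv}(S)+2b^2x_0/\eta.$$

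Divide by $1-\eta/4\ge3/4$, and use $(1+\eta/2)/(1-\eta/4)\le1+\eta$.

(c) Each set in question is the complement in $P$ of a union of at most $k$ closed balls. Balls in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma, there are at most $(n+1)^{k(d+1)}$ such subsets of $P$. Apply Lemma IV.1(b) to each of them with $x=k(d+1)\ln(n+1)+\ln(1/\delta)$. □

*Proof of Theorem IV.3.* Fix $u\in\{-1,1\}^M$, and let

$$\zeta_j=N_j^{-1/2}\sum_iu_i(X_{ij}-\rho N_j).$$

These variables are independent. Each is a sum of $N_j$ independent centered terms, each lying in an interval of length $2/\sqrt{N_j}$. Hoeffding's lemma gives $\mathbb Ee^{s\zeta_j}\le e^{s^2/2}$ for all real $s$. With an independent standard Gaussian $\xi$,

$$\mathbb Ee^{\zeta_j^2/4}=\mathbb Ee^{\xi\zeta_j/\sqrt2}\le\mathbb Ee^{\xi^2/4}=\sqrt2.$$

Hence $\Pr[\sum_j\zeta_j^2>B]\le2^{k/2}e^{-B/4}\le2^{-M}\delta$. A union bound and Cauchy–Schwarz give the mixing inequality for all sign vectors $u$ and all $v$. Convexity extends it to $u\in[-1,1]^M$. □

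### D. Missing Proofs from Section V

*Proof of Theorem V.1.* We first find $s$ points that usually occupy at most $2t$ machines. Fix the assignment and draw $s$ independent uniform indices from $[n]$. Let $U$ be the set of machines that hold at least one of them.

If machine $i$ holds $n_i$ distinct indices, then $\sum_in_i\le rn$. By concavity,

$$\mathbb E|U|=\sum_i\big(1-(1-n_i/n)^s\big)\le m\big(1-(1-r/m)^s\big).$$

The hypotheses imply $r/m\le\eta/2$, and so

$$-s\ln(1-r/m)\le\frac{sr/m}{1-\eta/2}\le(1-\eta/2)\frac Zm.$$

It follows that

$$2t-\mathbb E|U|\ge me^{-Z/m}\big(e^{\eta Z/(2m)}-1\big)\ge\gamma\eta Z/2.$$

Changing one index changes $|U|$ by at most $r$. By McDiarmid's inequality, and since $s\le z^*$ and $z^*\ge2t/r$,

$$\Pr[|U|>2t]\le\exp\Big(-\frac{\gamma^2\eta^2Z^2}{2sr^2}\Big)\le e^{-\gamma^2\eta^2t/r}\le e^{-3}<0.05.$$

Two indices coincide with probability at most $s^2/(2n)\le0.05$. By averaging, there is a fixed set $S$ of $s$ distinct indices for which $|U|\le2t$ with probability at least $0.9$ over the assignment.

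We now use the standard indistinguishability argument. Place the points outside $S$ as evenly as possible at the $k-1$ locations $3,\dots,k+1$. Each location receives at least $s$ points. In the dataset $P^{(1)}$, all points of $S$ are at location $1$. In $P^{(2)}$, they are at location $2$. Both datasets have $\mathrm{OPT}=0$.

When $|U|\le2t$, split $U$ into $U_1$ and $U_2$, each of size at most $t$, by a fixed rule. On $P^{(1)}$, the adversary corrupts $U_2$ and has it follow the protocol as if $S$ were at location $2$. On $P^{(2)}$, it corrupts $U_1$ and has it act as if $S$ were at location $1$.

With the same randomness, the two executions are identical. Their common output misses at least one of the locations $1,\dots,k+1$, so it misses a whole cluster of at least one dataset. For one of the two datasets, this happens with probability at least $0.45$. Discarding $s-1$ points cannot remove that cluster. □

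*Proof of Theorem V.2.* Fix the assignment. A uniformly random set of $t$ machines contains all copies of a given point with probability at least

$$\binom tr\Big/\binom mr\ge\Big(\frac t{em}\Big)^r.$$

So some $t$ machines hold all copies of at least $(k-1)(t/em)^r$ of the first $k-1$ points. The adversary selects such machines from the assignment alone and silences them.

Give the first $k-1$ points independent uniform locations in $[10k^2]$, and put the others at $0$. Then $\mathrm{OPT}=0$. Given the assignment, the output is independent of the locations of the hidden points. The probability that any of them coincides with a center is at most $k^2/(10k^2)=0.1$. Averaging fixes the dataset.

If the assignment is deterministic, the same count gives a fixed set of at least $n(t/em)^r$ points that $t$ machines can hide. Put them all at one uniform location in $[10k^2]$ and the others at $0$, and argue as before. □
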